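# Locally Private Hypothesis Selection When Each User Serves Few Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for selecting among $k$ hypotheses under $\varepsilon$-local differential privacy, for $\varepsilon\le 1$. Gopi, Kamath, Kulkarni, Nikolov, Wu, and Zhang gave a non-interactive protocol that reaches total variation error $\alpha$ with $O(k\log^3k/(\alpha^4\varepsilon^2))$ users, provided some hypothesis is within a small multiple of $\alpha^2/\log k$ of the data distribution. Each of its users reads the likelihood of her sample under one hypothesis, along with a symmetric function of all the likelihoods.

We first show that among protocols of this kind, for $k^{-1/4}\le\alpha\le1/24$, both bounds are optimal up to constant factors. Second, we let each user read any constant number of likelihoods and place no restriction on the server. For every constant approximation factor $C\ge3$ and $\alpha\le1/k$, a non-interactive protocol then needs $k^{1+\Omega(1/C)}/(\alpha^2\varepsilon^2)$ users. Two likelihoods per user attain this bound up to the constant in the exponent, while with interaction they give a near-linear bound. Finally, we prove a lower bound of the same form for arbitrary randomizers, when the server scores each hypothesis separately and each user contributes to a constant number of scores. The complexity of unrestricted non-interactive protocols remains open.

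## 1 Introduction

In hypothesis selection, we receive samples from an unknown distribution $p$ and must choose, from a list $\mathcal Q=\{q_1,\dots,q_k\}$, a distribution that is nearly as close to $p$ as the best one on the list. The number of samples needed is logarithmic in $k$, both without privacy [Yat85, DL01] and with a trusted curator [BKSW19].

Local differential privacy (LDP) is much more expensive. Gopi, Kamath, Kulkarni, Nikolov, Wu, and Zhang [GKK+20] showed that $\Omega(k)$ users are necessary, and gave two protocols with $\tilde O(k)$ users. One has a constant approximation factor but takes $O(\log\log k)$ rounds. The other takes a single round, but it pays $\alpha^{-4}$ for accuracy $\alpha$ and requires $p$ to be very close to the list. Kamath, Pour, Regehr, and Woodruff [KPRW25] later obtained a constant factor in one round with $\tilde O(k^{3/2})$ users, and asked whether a near-linear bound is possible.

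These protocols all assign each user to one or two hypotheses. She reports a noisy log-likelihood, or a noisy comparison of two likelihoods. This design needs no structure on the domain and keeps each report simple. How much more can it deliver? Are the losses of the known one-round protocols caused by their analyses, or by the design itself?

### 1.1 Results, Techniques, and Discussion

Throughout, domains are finite, $\varepsilon\in(0,1]$, and $\beta=\min_i d_{\rm TV}(p,q_i)$.

**Definition 1.1.** A protocol solves *hypothesis selection with factor $C\ge1$ and error $\alpha$* if, for every $p$, with probability at least $2/3$ it outputs $\hat q\in\mathcal Q$ with $d_{\rm TV}(p,\hat q)\le C\beta+\alpha$.

We formalize the assignment of users to hypotheses in two ways. The first limits what a user reads.

**Definition 1.2.** The *profile* of a point $x$ is the multiset $\{q_1(x),\dots,q_k(x)\}$. A protocol is *$r$-probe* if each user is given a set $S\subseteq[k]$ of size at most $r$, and the law of her message depends on her sample $X$ only through $(q_i(X))_{i\in S}$ and the profile of $X$.

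The sets, the randomizers, and the server may depend arbitrarily on $\mathcal Q$ and on public coins.

Protocols built from Scheffé sets $\{x:q_i(x)>q_j(x)\}$ are $2$-probe. These include the tournaments of [GKK+20] and the protocols of [PAA24, KPRW25]. The log-likelihood protocol of [GKK+20, Theorem 1.3] is $1$-probe. Indeed, after its flattening step, the law of a report in group $i$ depends only on $q_i(X)$ and $\max_jq_j(X)$.

That protocol has error $\alpha$ when $\beta$ is at most a small multiple of $\alpha^2/\log k$, and it uses $O(k\log^3k/(\alpha^4\varepsilon^2))$ users. Our first result matches both expressions, including every logarithm.

**Theorem 1.3.** *Let $k$ be sufficiently large and $k^{-1/4}\le\alpha\le1/24$. There is a set $\mathcal Q$ of $k$ distributions, at pairwise distance at least $2\alpha$, with the following properties.*

1. *For every $1$-probe protocol there is a $p$ with $\beta=O(\alpha^2/\log k)$ on which it achieves $d_{\rm TV}(p,\hat q)\le\alpha$ with probability at most $1/2$. This holds for any number of users, without privacy, and with sequential interaction.*
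2. *Every non-interactive $1$-probe $\varepsilon$-LDP protocol that identifies each $p\in\mathcal Q$ with probability at least $2/3$ has*
$$n=\Omega\!\left(\frac{k\log^3k}{\alpha^4\varepsilon^2}\right)\quad\text{users.}$$

The proof spreads the difference between two hypotheses over about $(\log k)/\alpha$ likelihood scales. In the law of any single likelihood, the contributions of adjacent scales cancel. Only the two extreme scales remain visible.

A second probe defeats this construction. Our next result shows that a polynomial overhead remains at every constant factor.

**Theorem 1.4.** *Let $C\ge1$, $t=\lceil C\rceil$, and $K=\min\{k,1/\alpha\}$, and suppose $K\ge7^{4t}$. There is a set of $k$ distributions on which every non-interactive $r$-probe $\varepsilon$-LDP protocol with factor $C$ and error $\alpha$ has*
$$n=\Omega\!\left(\frac{k}{\alpha^2\varepsilon^2}\cdot\frac{K^{1/(4t)}}{r^2t^5}\right)\quad\text{users.}$$
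*This holds even if the output may lie outside $\mathcal Q$.*

The hypotheses are the vertices of a graph of large girth, and each edge gives a testing problem that the protocol must solve. It is not enough to show that a user helps substantially on few edges, because the server can combine faint signals from all users. We decompose every $r$-probe statistic into a gradient and a part supported on at most $r^2t$ edges. This bounds a user's information summed over all edges, independently of the degree.

The exponent has the right order. To see this, we combine the greedy spanner construction [ADD+93] with the estimator of [KPRW25].

**Proposition 1.5.** *For every integer $t\ge1$ there is a non-interactive $2$-probe $\varepsilon$-LDP protocol with factor $4t-1$ and error $\alpha$ that uses $O(t^2k^{1+1/t}\log k/(\alpha^2\varepsilon^2))$ users.*

**Corollary 1.6.** *Consider non-interactive $r$-probe $\varepsilon$-LDP protocols, with $\alpha\le1/k$ and $k\to\infty$.*

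1. *For constants $r\ge2$ and $C\ge3$, the optimal number of users is $k^{1+\Theta(1/C)}/(\alpha^2\varepsilon^2)$.*
2. *For $2\le r\le\operatorname{polylog}k$, the best factor attainable with $k\operatorname{polylog}(k)/(\alpha^2\varepsilon^2)$ users is $\Theta(\log k/\log\log k)$.*

Interactive $2$-probe protocols attain factor $9$ with $O(k/(\alpha^2\varepsilon^2))$ users [PAA24]. So for constant $r\ge2$ and $\alpha\le1/k$, interaction saves a polynomial factor in $k$, however large a constant factor we allow the non-interactive protocol.

Our second model lets users compute anything, and limits the server instead.

**Definition 1.7.** A protocol is *score-based with overlap $r$* if there are sets of users $U_1,\dots,U_k$, with each user in at most $r$ of them, such that the server computes a real score for $q_i$ from the messages of $U_i$ and outputs the hypothesis of least score. Ties are broken by index. The sets and the scoring functions may depend on $\mathcal Q$ and on public coins.

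The log-likelihood protocol of [GKK+20] has overlap $1$. Their round-robin tournament has overlap $2$.

**Theorem 1.8.** *There is an absolute constant $c>0$ for which the following holds. Let $K=\min\{k,1/\alpha\}$ and $1\le C\le c\sqrt{\log K}$. There is a set of $k$ distributions on which every non-interactive $\varepsilon$-LDP protocol that is score-based with overlap $r$, and has factor $C$ and error $\alpha$, has*
$$n=\Omega\!\left(\frac{k}{\alpha^2\varepsilon^2}\cdot\frac{K^{c/C}}{r}\right)\quad\text{users.}$$

Here the hypotheses are matrices over a finite field, and neighbors differ by a matrix of rank one. The testing problems at one hypothesis are nearly uncorrelated, so no randomizer helps with many of them.

All three theorems need their stated restrictions. We prove no new lower bound for unrestricted protocols. For $\alpha\le1/k$, our results show that a non-interactive protocol with a constant factor and $k\operatorname{polylog}(k)/(\alpha^2\varepsilon^2)$ users must give up both features. Some of its users must read polynomially many likelihoods, and it cannot be score-based with subpolynomial overlap.

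### 1.2 Related Work

The lower bounds in [GKK+20] are $\Omega(k/(\alpha^2\varepsilon^2))$ in general and $\Omega(k\log k/(\alpha^2\varepsilon^2))$ without interaction. They build on [DR19] and [Ull18], and they hold when $p\in\mathcal Q$. To our knowledge, no larger bound has been published for the classes studied here. Pour, Ashtiani, and Asoodeh [PAA24] matched the first bound in $O(\log\log k)$ rounds, which gives a logarithmic separation between interactive and non-interactive protocols. The comparison lower bounds in [GKK+20] concern algorithms that see only the winner of each test.

The closest work is [KPRW25], which identifies two barriers to a near-linear protocol. One is a counterexample to the stronger flattening lemma proposed in [GKK+20]. The other is a lower bound on domination numbers of abstract digraphs that share a local property with Scheffé graphs. These rule out two proof strategies, whereas our bounds are on sample complexity.

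Access to hypotheses through pointwise evaluations or comparisons is standard in work on the running time of hypothesis selection [DK14, KST26]. Our information bound is the usual $\chi^2$ argument for local privacy [DJW13, ACT19, ENU20]. Graphs of large girth are the classical obstruction to sparse spanners [ADD+93]. The flows in Section 4 are truncated electrical flows on a regular tree. The length of electrical flows between adjacent vertices has been studied in connection with oblivious routing; see [SRS18].

## 2 Preliminaries

We write $\langle T,f\rangle=\sum_xT(x)f(x)$ and $d_{\rm TV}(p,q)=\frac12\|p-q\|_1$. Logarithms are natural, and $\delta_v$ is the point mass at $v$.

**Definition 2.1.** A randomizer $R$ is *$\varepsilon$-private* if $\Pr[R(x)\in A]\le e^\varepsilon\Pr[R(x')\in A]$ for all $x,x',A$. In a *non-interactive $\varepsilon$-LDP protocol*, public coins determine an $\varepsilon$-private randomizer for each of $n$ users. Each user applies hers to an independent sample from $p$. The server sees the *transcript*, which consists of the coins and the messages. In a *sequentially interactive* protocol, each user still speaks once, but her randomizer and probe set may depend on earlier messages.

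We include the proof of the following standard estimate, since we need to keep track of what the test functions depend on.

**Lemma 2.2.** *Let $R$ be an $\varepsilon$-private randomizer that depends on $x$ only through $\psi(x)$. For any random pair of distributions $(p,p')$,*
$$\mathbf E\,D_{\rm KL}(Rp\,\|\,Rp')\le3\varepsilon^2\sup_T\mathbf E\,\langle T,p-p'\rangle^2,$$
*where $T$ ranges over $[0,1]$-valued functions of $\psi(x)$.*

*Proof.* Write $R(z|x)$ for the output densities, and let $m(z)=\min_xR(z|x)$, so that $\int m\le1$. By privacy,
$$R(z|x)=m(z)\big(1+(e^\varepsilon-1)T_z(x)\big)$$
for some $[0,1]$-valued function $T_z$ of $\psi(x)$. The density of $Rp'$ is at least $m$. Hence
$$D_{\rm KL}(Rp\|Rp')\le\chi^2(Rp\|Rp')\le(e^\varepsilon-1)^2\int m(z)\langle T_z,p-p'\rangle^2\,dz .$$
Take expectations and use $(e^\varepsilon-1)^2\le3\varepsilon^2$. ∎

We also use two standard facts. Given the public coins, the KL divergence between non-interactive transcripts is the sum of the divergences of the messages. By Pinsker's inequality, two laws that can be told apart with success probability $2/3$ under each have KL divergence at least $2/9$.

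When a construction has fewer than $k$ hypotheses, we pad it with point masses on new symbols. Our input distributions never produce these symbols.

## 3 Tight Lower Bounds for One Probe

This section proves Theorem 1.3. Both parts use the same hypotheses.

### 3.1 The Construction

Let $a=24\alpha\le1$ and $m=\lfloor(\log k)/(4a)\rfloor$. For large $k$ we have $m\ge9$. Set
$$N_0=1,\qquad N_j=\lceil e^{aj}/a\rceil\quad(1\le j\le m),\qquad G=\sum_{j=0}^mN_j,\qquad B=\Big\lfloor\frac k{2G}\Big\rfloor .$$
Since $N_j\le2e^{aj}/a$ and $1-e^{-a}\ge a/2$, we have $G\le5e^{am}/a^2\le k^{3/4}/100$. Therefore $B\ge k^{1/4}$ and $GB\ge k/4$.

For a number $v_m\ge0$ to be chosen, define $v_j=v_m+\sum_{i=j+1}^m1/N_i$. Then
$$v_j-v_m\le a\sum_{i>j}e^{-ai}\le e^{-aj}.$$
In particular, $D:=v_0-v_m\le1$. Each *level* $j$ has a high value and a low value,
$$(h_j,l_j)=(v_{j-1},v_j)\quad(1\le j\le m),\qquad(h_0,l_0)=(v_0,v_m).$$
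They satisfy
$$N_j(h_j-l_j)=1\quad(1\le j\le m),\qquad N_0(h_0-l_0)=D.\tag{1}$$
Let $Z=\sum_jN_j(h_j+l_j)/2$. When $v_m=0$, we have $Z\le m(2/a+1/2)+1/2\le3m/a$. Since $Z$ grows linearly with $v_m$, we can choose $v_m\ge0$ so that $Z=3m/a$.

Fix a map $\lambda:\mathbb Z_G\to\{0,\dots,m\}$ that takes each value $j$ exactly $N_j$ times. The domain consists of pairs $(\sigma,\xi)$ with $\sigma\in\mathbb Z_G$ and $\xi\in\{\pm1\}^{\mathbb Z_G\times[B]}$. For $g\in\mathbb Z_G$, $b\in[B]$, and $s\in\{\pm1\}$, define
$$q_{g,b,s}(\sigma,\xi)=\frac{1}{2^{GB}Z}\cdot\begin{cases}h_{\lambda(g+\sigma)}&\text{if }\xi_{g,b}=s,\\ l_{\lambda(g+\sigma)}&\text{otherwise.}\end{cases}$$
These are $2GB\le k$ probability distributions. Every point has the same profile, so the profile carries no information.

By (1),
$$q_{g,b,s}(\xi_{g,b}=s)=\frac12+\frac{m+D}{4Z}\ge\frac12+2\alpha .$$
The same event has probability at most $\frac12-2\alpha$ under $q_{g,b,-s}$. It has probability $\frac12$ under $q_{g',b',s'}$ whenever $(g',b')\ne(g,b)$. Thus all pairwise distances are at least $2\alpha$, and $d_{\rm TV}(q_{g,b,+},q_{g,b,-})\ge4\alpha$.

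Let $\bar q_g=(q_{g,b,+}+q_{g,b,-})/2$, which does not depend on $b$. Set
$$\eta=\frac{1+D}{4Z}\le\frac{4\alpha}{m}=O\!\left(\frac{\alpha^2}{\log k}\right).$$
We rescale the answer to a probe by $2^{GB}Z$, so that it is one of $v_0,\dots,v_m$.

**Lemma 3.1.** *Let $\nu$ be the law of the answer to probe $(g,b,s)$ under $\bar q_g$. Its law under $q_{g,b,\pm s}$ is $\nu\pm\eta(\delta_{v_0}-\delta_{v_m})$. The answer to any probe other than $(g,b,+)$ and $(g,b,-)$ has the same law under $q_{g,b,+}$, $q_{g,b,-}$, and $\bar q_g$.*

*Proof.* Consider the event $\lambda(g+\sigma)=j$. Within it, passing from $\bar q_g$ to $q_{g,b,s}$ moves probability $N_j(h_j-l_j)/(4Z)$ from the answer $l_j$ to the answer $h_j$. By (1), the total change is
$$\frac1{4Z}\Big(\sum_{j=1}^m(\delta_{v_{j-1}}-\delta_{v_j})+D(\delta_{v_0}-\delta_{v_m})\Big)=\eta(\delta_{v_0}-\delta_{v_m}).$$
Passing to $q_{g,b,-s}$ has the opposite effect.

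Any other probe ignores $\xi_{g,b}$, and the three distributions have the same marginal on the remaining coordinates. ∎

### 3.2 Proof of Theorem 1.3

*Part 1.* Fix $g$ and $b$. Let $u_s$ be uniform on the points with $\lambda(g+\sigma)=0$ and $\xi_{g,b}=-s$. Define
$$p_s=\frac{q_{g,b,s}+2\eta\,u_s}{1+2\eta}.$$
Then $d_{\rm TV}(p_s,q_{g,b,s})\le2\eta$. Since $m\ge9$, we also have $d_{\rm TV}(p_+,p_-)\ge4\alpha-4\eta>2\alpha$.

Probe $(g,b,s)$ returns $v_m$ under $u_s$ and $v_0$ under $u_{-s}$. By Lemma 3.1, its answer has law
$$\frac{\nu+\eta(\delta_{v_0}+\delta_{v_m})}{1+2\eta}$$
under both $p_+$ and $p_-$. Every other probe ignores $\xi_{g,b}$, so its answer also has the same law under both inputs.

By induction over the users, the transcript has the same law under $p_+$ and $p_-$. No output is within $\alpha$ of both. The success probability is therefore at most $1/2$ on one of them.

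*Part 2.* Choose $(g,b)$ uniformly, and let the input be $q_{g,b,+}$. Let $P_{g,b}$ and $\bar P_g$ be the laws of the transcript $\Pi$ on inputs $q_{g,b,+}$ and $\bar q_g$.

Given the coins, let $n_{g,b}$ count the users who probe $(g,b,+)$ or $(g,b,-)$. By Lemmas 2.2 and 3.1, each of these users contributes at most $3\varepsilon^2\eta^2$ to $D_{\rm KL}(P_{g,b}\|\bar P_g)$, and the other users contribute nothing. Since $\sum_{g,b}n_{g,b}\le n$,
$$I(b;\Pi\mid g)\le\mathbf E_{g,b}\,D_{\rm KL}(P_{g,b}\|\bar P_g)\le\frac{3\varepsilon^2\eta^2n}{GB}.$$
Fano's inequality gives $I(b;\Pi\mid g)\ge\frac23\log B-\log2=\Omega(\log k)$. Hence
$$n=\Omega\!\left(\frac{k\log k}{\varepsilon^2\eta^2}\right)=\Omega\!\left(\frac{k\log^3k}{\alpha^4\varepsilon^2}\right).\qquad∎$$

## 4 Non-Interactive Hypothesis Selection with Several Probes

We construct the hard instance in Section 4.1 and bound the information of one user in Section 4.2. Section 4.3 proves Theorem 1.4, and Section 4.4 gives the upper bound.

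### 4.1 Hypotheses from a Graph of Large Girth

**Fact 4.1** ([ES63]). *For all integers $d\ge2$ and $g\ge3$, there is a $(d+1)$-regular graph of girth at least $g$ with at most $4d^{g-1}$ vertices.*

Let $d=\lfloor(K/24)^{1/(4t)}\rfloor$. The assumption $K\ge7^{4t}$ gives $d\ge3$ and $d\ge K^{1/(4t)}/3$. Take a graph from Fact 4.1 with $g=4t$. It has at most $k$ vertices. Let $\Gamma$ be a disjoint union of copies of it, with between $k/2$ and $k$ vertices in total.

The girth bound has the following consequence:

> $(\ast)$ Two vertices are joined by at most one non-backtracking path of length at most $2t-1$.

The domain is the set of *arcs* of $\Gamma$, meaning ordered pairs $(a,b)$ of adjacent vertices. There are at least $kd/2$ arcs, and each copy has at most $8d^{4t}$. A *flow* is a function on arcs with $f(a,b)=-f(b,a)$. Every flow sums to zero. Let $\iota_{xy}$ be the flow equal to $1$ on $(x,y)$, to $-1$ on $(y,x)$, and to $0$ elsewhere.

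For $0\le j\le t$, put $F_j=\sum_{i=j+1}^td^{-i}$, so that $0\le F_j\le1/2$. For each vertex $v$, define a flow $f_v$ by
$$f_v(a,b)=F_j=-f_v(b,a)\quad\text{if }\operatorname{dist}(v,b)=j<t\text{ and }\operatorname{dist}(v,a)=j+1,$$
with $f_v=0$ on all other arcs.

Let $\tau=3\alpha$, and let $u_v$ be uniform on the arcs of the copy containing $v$. For each vertex $v$ and each arc $(x,y)$, define
$$q_v=u_v+\tau f_v,\qquad p_{xy}=q_x+\tau\big(\tfrac12+F_0\big)\iota_{xy}.$$
Both differ from the uniform distribution on their copy by at most $\tau/2$ at each arc. Since $\tau\le1/(8d^{4t})$, they are probability distributions.

Our hypotheses are the $q_v$. The ball of radius $t-1$ around any edge is the same tree, so all arcs have the same profile.

For an arc $(x,y)$, let $\gamma_{xy}$ be a uniformly random non-backtracking path of $2t+1$ arcs whose middle arc is $(x,y)$. Let
$$w_{xy}=\mathbf E\sum_{(a,b)\in\gamma_{xy}}\iota_{ab}.$$

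**Lemma 4.2.** *For every arc $(x,y)$,*
$$d_{\rm TV}(p_{xy},q_x)\le\tau,\qquad p_{xy}-p_{yx}=\tau w_{xy},\qquad d_{\rm TV}(p_{xy},p_{yx})=(2t+1)\tau .$$

*Proof.* The first claim follows from $F_0\le1/2$.

Since $4t>2t+1$, the possible paths $\gamma_{xy}$ form a tree. This tree contains the supports of $f_x$ and $f_y$.

Take an arc of the tree on the side of $x$ that points toward $x$ and has its head at distance $j<t$ from $x$. On this arc, $f_x-f_y=F_j-F_{j+1}=d^{-j-1}$, which is the probability that $\gamma_{xy}$ uses it. The same holds for arcs on the side of $y$ that point away from $y$. On $(x,y)$ itself, $f_x-f_y=-2F_0$ and $w_{xy}=1$. Therefore
$$f_x-f_y+(1+2F_0)\iota_{xy}=w_{xy},$$
which is the second claim.

The paths traverse each edge of the tree in only one direction. So $\frac12\|w_{xy}\|_1=2t+1$, which gives the third claim. ∎

### 4.2 Bounding the Information of One User

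The next lemma is the main step. Its bound does not depend on $d$ or $k$.

**Lemma 4.3.** *Let $T$ be a $[0,1]$-valued function on arcs that depends only on the likelihoods under a fixed set of at most $r$ hypotheses. Then*
$$\sum_{(x,y)}\langle T,w_{xy}\rangle^2\le510\,r^2t^5 .$$

*Proof.* Hypotheses from one copy vanish on the others, and $\sum_cr_c^2\le(\sum_cr_c)^2$. So it suffices to treat one copy, containing a set $S$ of at most $r$ probed vertices.

For a vertex $v$, let
$$D(v)=\big(\min\{\operatorname{dist}(v,i),t\}\big)_{i\in S}.$$
The pair $(D(a),D(b))$ determines $f_i(a,b)$ for every $i\in S$. Hence there is an antisymmetric function $A$ on pairs of vectors in $\{0,\dots,t\}^S$, with $|A|\le1$, such that
$$T(a,b)-T(b,a)=A(D(a),D(b)).$$
We set $A=0$ on pairs that do not occur.

*Step 1: a gradient and a sparse remainder.* For a vector $D$, let $D^{+j}$ be obtained by adding $j$ to each coordinate and truncating at $t$. Define
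$$h(v)=\sum_{j=0}^{t-1}A\big(D(v)^{+(j+1)},D(v)^{+j}\big),\qquad\rho(a,b)=A(D(a),D(b))-\big(h(b)-h(a)\big).$$
Then $|h|\le t$ and $|\rho|\le2t+1$. Also, $h(v)=0$ unless $v$ is within distance $t-1$ of $S$.

Suppose $D(a)=D(b)^{+1}$. The sums defining $h(b)$ and $h(a)$ telescope, leaving
$$h(b)-h(a)=A(D(a),D(b))-A\big(D(b)^{+(t+1)},D(b)^{+t}\big).$$
The last term vanishes because its arguments are equal. So $\rho(a,b)=0$. By antisymmetry, the same holds if $D(b)=D(a)^{+1}$.

For an edge $ab$, say that $i\in S$ is *on the side of $a$* if $\operatorname{dist}(i,a)<t$ and $\operatorname{dist}(i,b)=\operatorname{dist}(i,a)+1$. There are no odd cycles of length at most $2t-1$. Hence every $i\in S$ within distance $t-1$ of $\{a,b\}$ is on the side of $a$ or on the side of $b$. In particular, if no vertex of $S$ is on the side of $a$, then $D(a)=D(b)^{+1}$.

It follows that $\rho(a,b)\ne0$ requires a vertex of $S$ on each side. The edge then lies on a non-backtracking path of length at most $2t-1$ between two distinct vertices of $S$. By $(\ast)$, there are at most $\binom r2(2t-1)\le r^2t$ such edges.

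Summing along $\gamma_{xy}$ gives
$$\langle T,w_{xy}\rangle=\mathbf E\,h(\operatorname{end}\gamma_{xy})-\mathbf E\,h(\operatorname{start}\gamma_{xy})+\mathbf E\sum_{e\in\gamma_{xy}}\rho(e).\tag{2}$$

*Step 2: the remainder.* In a regular graph, a non-backtracking step preserves the uniform distribution on arcs. So if $(x,y)$ is uniform, then the arc at each position of $\gamma_{xy}$ is uniform. By Cauchy–Schwarz,
$$\sum_{(x,y)}\Big(\mathbf E\sum_{e\in\gamma_{xy}}\rho(e)\Big)^2\le(2t+1)^2\sum_e\rho(e)^2\le(2t+1)^4\cdot2r^2t\le162\,r^2t^5.\tag{3}$$

*Step 3: the gradient.* Fix $i\in S$, and let $\pi_i(x,y)$ be the probability that $\gamma_{xy}$ ends within distance $t-1$ of $i$.

Suppose that it ends at distance $\ell\le t-1$ from $i$. Follow its last $t$ steps, which start at $y$, and then a shortest path to $i$. Cancelling $c\le\ell$ pairs of backtracking steps leaves a non-backtracking path from $y$ to $i$, of length
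$$s=t+\ell-2c\in[1,2t-1].$$
By $(\ast)$, this is the unique shortest path, so $s=\operatorname{dist}(y,i)$. The walk from $y$ followed it for $t-c\ge(s+1)/2$ steps. Therefore $\pi_i(x,y)\le d^{-(s+1)/2}$.

At most $(d+1)^2d^{s-1}\le2d^{s+1}$ arcs $(x,y)$ have $\operatorname{dist}(y,i)=s$. Summing over $s$ gives $\sum_{(x,y)}\pi_i(x,y)^2\le4t$. Consequently,
$$\sum_{(x,y)}\big(\mathbf E\,h(\operatorname{end}\gamma_{xy})\big)^2\le t^2r\sum_{i\in S}\sum_{(x,y)}\pi_i(x,y)^2\le4r^2t^3.\tag{4}$$
Reversing the paths gives the same bound for their starting points.

Combining (2), (3), and (4), the sum in the lemma is at most $3(4+4+162)r^2t^5=510\,r^2t^5$. ∎

### 4.3 Proof of Theorem 1.4

On input $p_{xy}$, a successful output is within $C\tau+\alpha\le(t+\frac13)\tau$ of $p_{xy}$. By Lemma 4.2, no distribution is a successful output for both $p_{xy}$ and $p_{yx}$. So the transcript laws satisfy $D_{\rm KL}(P_{xy}\|P_{yx})\ge2/9$ for every arc.

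Sum this inequality over the arcs. For each value of the coins, apply Lemmas 2.2 and 4.3 to each user, recalling that the profile is constant. We obtain
$$\frac29\cdot\frac{kd}2\le\sum_{(x,y)}D_{\rm KL}(P_{xy}\|P_{yx})\le n\cdot3\varepsilon^2\tau^2\cdot510\,r^2t^5 .$$
Substituting $\tau=3\alpha$ and $d\ge K^{1/(4t)}/3$ proves the theorem. ∎

**Remark 4.4.** A probe in this instance has at most $2t+2$ possible answers. Suppose a user chooses each of her $r$ probes from the public coins and her earlier answers. Given the coins, she stays within a fixed set of at most $(2t+2)^r$ hypotheses. So for constant $r$ and $C$, Theorem 1.4 also holds for such adaptive probes, up to a constant factor.

### 4.4 An Upper Bound with Two Probes

*Proof of Proposition 1.5.* Say that a set $E$ *separates* the pair $\{a,b\}$ if
$$|q_a(E)-q_b(E)|\ge\frac{d_{\rm TV}(q_a,q_b)}{2t-1}.$$
Scan the pairs in order of decreasing distance. Keep a pair, together with its Scheffé set, if no previously kept set separates it. At the end, every pair is separated by a kept set.

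The kept pairs contain no cycle of length at most $2t$. Otherwise, let $\{i,j\}$ be the first kept pair on the cycle, and let $E$ be its Scheffé set. Then $|q_i(E)-q_j(E)|=d_{\rm TV}(q_i,q_j)$. By the triangle inequality, another pair $\{a,b\}$ on the cycle satisfies
$$|q_a(E)-q_b(E)|\ge\frac{d_{\rm TV}(q_i,q_j)}{2t-1}\ge\frac{d_{\rm TV}(q_a,q_b)}{2t-1}.$$
That pair was scanned later, so it would not have been kept. A $k$-vertex graph with no cycle of length at most $2t$ has $O(k^{1+1/t})$ edges (see [ADD+93]), which bounds the number of kept sets.

Assign $O(t^2\log k/(\alpha^2\varepsilon^2))$ users to each kept set $E$, and have them report membership in $E$ by randomized response. By Hoeffding's inequality, with probability at least $2/3$ all the debiased estimates $\hat p(E)$ have error at most $\alpha/(4t)$.

As in [KPRW25], output the $\hat q\in\mathcal Q$ that minimizes $\max_E|\hat q(E)-\hat p(E)|$. If $q^*$ is a closest hypothesis to $p$, then
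$$d_{\rm TV}(\hat q,q^*)\le(2t-1)\max_E|\hat q(E)-q^*(E)|\le2(2t-1)\Big(\beta+\frac\alpha{4t}\Big).$$
Hence $d_{\rm TV}(p,\hat q)\le(4t-1)\beta+\alpha$. ∎

For the lower bounds in Corollary 1.6, apply Theorem 1.4 with $K=k$. For the upper bounds, apply Proposition 1.5 with $t=\lfloor(C+1)/4\rfloor$ and with $t=\lceil\log k/\log\log k\rceil$.

## 5 A Lower Bound for Score-Based Protocols

We now prove Theorem 1.8. In Section 4, the flows $w_{xy}$ at a vertex $x$ place most of their mass on disjoint sets. A user who sees her whole sample can exploit this. We therefore replace the tree by a graph in which a sample says little about which neighbor produced it.

### 5.1 Hypotheses from Low-Rank Matrices

Let $t=8\lceil C\rceil$, and let $\ell$ be the largest prime that is at most $K^{1/(33t^2)}$. If the constant $c$ in the theorem is small enough, then $\ell\ge3$. Bertrand's postulate then gives $\ell\ge K^{1/(66t^2)}$.

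Let $V$ be the set of $4t\times4t$ matrices over $\mathbb F_\ell$. A *step* is a random matrix $uv^\top$, where $u$ and $v$ are independent uniform vectors. Its negative is also a step. Let $R_j$ be a sum of $j$ independent steps, and let $\Delta$ be a further independent step.

The domain is $V\times V$. For $x\in V$, let $A_j^x$ be the law of $(x+R_j,\Delta)$, and let $B_j^x$ be the law of $(x+R_j-\Delta,\Delta)$. Define
$$f_x=\sum_{j=t}^{2t-1}(A_j^x-B_j^x).$$

**Lemma 5.1.** *For all $x\ne y$, we have $\|f_x-f_y\|_1\ge t$.*

*Proof.* Adding a step to a matrix of rank at most $3t$ raises its rank, except with probability at most $2\ell^{-t}$. Adding a step to a matrix of larger rank leaves its rank at least $3t$. So for $i\le2t$, a nonzero matrix plus $i$ steps has rank at least $i+1$, except with probability at most $2i\ell^{-t}$. The $i$ steps alone have rank at most $i$.

Consider the $[-1,1]$-valued function
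$$T(z,\Delta)=\big(\operatorname{rk}(z-x+\Delta)-\operatorname{rk}(z-x)\big)\cdot\mathbf 1\big[\operatorname{rk}(z-x)<\operatorname{rk}(z-y)\big].$$
Let $\theta=2(2t+1)\ell^{-t}\le1/6$, and let $t\le j<2t$. By the preceding paragraph, $T$ equals $1$ under $A_j^x$, equals $-1$ under $B_j^x$, and equals $0$ under $A_j^y$ and $B_j^y$, each with probability at least $1-\theta$. Thus $\langle T,f_x-f_y\rangle\ge2t(1-3\theta)\ge t$. ∎

Next we define the perturbations that play the role of $\iota_{xy}$. Take uniform vectors $u_1,u_2,v_1,v_2$, independent of each other and of $R_{j-1}$. Put
$$S=u_1v_1^\top,\qquad\Delta=\tfrac12(u_1+u_2)(v_1+v_2)^\top,$$
$$M=\tfrac12(u_1-u_2)(v_1-v_2)^\top+R_{j-1},\qquad M'=u_2v_2^\top+R_{j-1}.$$
Then $M+\Delta=S+M'$. Since $\ell$ is odd, each of $M$ and $M'$ has the law of $R_j$ and is independent of the step $\Delta$.

When $y-x$ has rank at most one, let $J_j^{xy}$ be the law of $(x+M,\Delta)$ conditioned on $S=y-x$. Under this conditioning, $x+M=y+M'-\Delta$. So if $x$ is fixed and $y-x$ is a step, then
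$$\mathbf E_yA_j^y=A_{j+1}^x,\quad\mathbf E_yB_j^y=B_{j+1}^x,\quad\mathbf E_yJ_j^{xy}=A_j^x,\quad\mathbf E_yJ_j^{yx}=B_j^x.\tag{5}$$

Let $\mu_0$ be uniform on $V\times V$, and define
$$q_x=\mu_0+\alpha f_x,\qquad p_{xy}=q_x+\alpha\big(J_{2t}^{xy}-J_t^{xy}\big).$$
These are probability distributions, because $(t+1)\alpha\le\ell^{-32t^2}=|V|^{-2}$. Clearly $d_{\rm TV}(p_{xy},q_x)\le\alpha$.

### 5.2 Bounding the Information at One Hypothesis

**Lemma 5.2.** *Fix $x$, and let $y-x$ be a step. For every $T:V\times V\to[0,1]$,*
$$\mathbf E_y\langle T,p_{xy}-p_{yx}\rangle^2=O(\alpha^2\ell^{-t/4}).$$

*Proof.* By translation, assume $x=0$. We have
$$\frac{p_{xy}-p_{yx}}\alpha=f_x-f_y-J_t^{xy}+J_t^{yx}+J_{2t}^{xy}-J_{2t}^{yx}.\tag{6}$$
By (5), $f_x-\mathbf E_yf_y=(A_t^x-B_t^x)-(A_{2t}^x-B_{2t}^x)$, and so (6) has mean zero.

The part of (6) that depends on $y$ is a signed sum of $2t+4$ probability measures. We show that each such measure $\mu^y$ satisfies
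$$\operatorname{Var}_y\langle T,\mu^y\rangle\le3\ell^{(1-t)/2}.\tag{7}$$
The lemma then follows from the triangle inequality in $L^2$, since $(2t+4)^2\ell^{(1-t)/2}=O(\ell^{-t/4})$ for $t\ge8$ and $\ell\ge3$.

Draw $y=uv^\top$ and then $\omega\sim\mu^y$. Let $y'$ be a conditionally independent copy of $y$ given $\omega$. We claim that
$$\Pr[\operatorname{rk}(y+y')\ne2]\le\delta:=4\ell^{1-t}.\tag{8}$$

In every case, $\omega$ is a function of a step $\Delta=a_0b_0^\top$ and an independent sum of steps $N=\sum_{i=1}^{j'}a_ib_i^\top$, where $t\le j'\le2t$. Moreover, $u$ is a fixed linear combination of $a_0$ and $a_1$ in which $a_1$ has a nonzero coefficient:

- For $A_j^y$ and $B_j^y$, take $N=y+R_j$ and $u=a_1$.
- For $J_j^{xy}$, take $N=M$, $a_0=(u_1+u_2)/2$, and $a_1=(u_1-u_2)/2$. Then $u=a_0+a_1$.
- For $J_j^{yx}$, take $N=M'$, the same $a_0$, and $a_1=u_2$. Here $y=-S$, so $u=a_1-2a_0$.

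The same is true of $v$ in terms of $b_0$ and $b_1$.

Write $N=\mathbf A\mathbf B^\top$, where the columns of $\mathbf A$ and $\mathbf B$ are the $a_i$ and $b_i$. Replace $(\mathbf A,\mathbf B)$ by $(\mathbf AP,\mathbf BP^{-\top})$ for an independent uniform invertible matrix $P$. This preserves their joint law and leaves $\omega$ unchanged.

Now condition on everything except $P$, including $y'$. The matrix $\mathbf A$ has full column rank except with probability at most $\ell^{-2t}$. When it does, the new $u$ is uniform on a set of $\ell^{j'}-1$ vectors. It therefore lies in the column space of $y'$ with probability at most $\ell/(\ell^t-1)$. The same argument applies to $v$ and the row space of $y'$. Finally, $\Pr[y'=0]\le2\ell^{-4t}$. If none of these bad events occurs, then $y+y'$ has rank two. A union bound proves (8).

The law of $(y,y')$ is invariant under multiplying both matrices by the same invertible matrices on the left and right. This action is transitive on pairs of rank-one matrices whose sum has rank two. So by (8), the law puts mass at least $1-\delta$ uniformly on this orbit. The same is true for a pair of independent steps. The two laws are therefore within total variation distance $\delta$.

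Let $\phi(y)=\langle T,\mu^y\rangle-\mathbf E\,T(\omega)$. Then $|\phi|\le1$ and $\mathbf E\phi=0$. By Cauchy–Schwarz,
$$\mathbf E\,\phi(y)^2=\mathbf E\big[T(\omega)\,\mathbf E[\phi(y)\mid\omega]\big]\le\big(\mathbf E\,\phi(y)\phi(y')\big)^{1/2}\le\sqrt{2\delta}.$$
This proves (7). ∎

### 5.3 Proof of Theorem 1.8

Since $|V|\le k$, we can take copies of the construction on disjoint domains so that there are between $k/2$ and $k$ hypotheses.

By Lemma 5.1, every hypothesis other than $q_x$ is at distance at least $(t/2-1)\alpha>(C+1)\alpha$ from $p_{xy}$. Thus $q_x$ is the only successful output on $p_{xy}$. For $y\ne x$, comparing the scores of $q_x$ and $q_y$ therefore distinguishes $p_{xy}$ from $p_{yx}$ with probability at least $2/3$. This comparison uses only the coins and the messages of $U_x\cup U_y$.

Choose $x$ uniformly from all copies, and let $y$ be $x$ plus a step, in the same copy. The pair $(x,y)$ is exchangeable, and $y\ne x$ with probability at least $1/2$. Given the coins, let $\kappa_i(x,y)$ be the KL divergence between the laws of user $i$'s message on inputs $p_{xy}$ and $p_{yx}$. Averaging over the coins and over $(x,y)$,
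$$\frac19\le\mathbf E\sum_{i\in U_x}\kappa_i(x,y)+\mathbf E\sum_{i\in U_y}\kappa_i(x,y).$$

In the first sum, condition on $x$ and the coins. In the second, condition on $y$ and the coins. By Lemmas 2.2 and 5.2, each term then has expectation $O(\varepsilon^2\alpha^2\ell^{-t/4})$. The overlap bound gives $\mathbf E|U_x|=\mathbf E|U_y|\le2rn/k$. Hence
$$n=\Omega\!\left(\frac{k\,\ell^{t/4}}{r\alpha^2\varepsilon^2}\right).$$
Since $\ell^{t/4}\ge K^{1/(264t)}$ and $t\le16C$, the theorem follows. ∎
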